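\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}_c}
\newcommand{\spt}{\operatorname{spt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Decomposition of Discrete Optimal Transportation Plans: a Proof by One Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Auricchio and Veneroni: on finite spaces, every optimal transportation plan with smallest support is the sum of two deterministic plans. Both maps are read off from one nonzero term of a determinant. The proof uses no induction and no graph theory, and it applies unchanged to any number of marginals. As an application, we recover in a few lines their bound on the infinity-Wasserstein distance.
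\end{abstract}

\noindent Keywords: discrete optimal transport, trim plans, Wasserstein distance.

\noindent AMS: 49Q22, 90C08, 15A15.

\section{Introduction}

The Optimal Transport problem has two classical formulations. Monge \cite{Monge} moves a measure $\mu$ onto a measure $\nu$ by a map, while Kantorovich \cite{Kantorovich} uses a plan, which may split the mass located at a point. For an absolutely continuous $\mu$ and suitable costs, the optimal plan is induced by a map \cite{GM}. Between discrete measures, which are the usual input in applications \cite{PC}, there may be no admissible map at all.

Auricchio and Veneroni \cite[Theorem 3]{AV} showed that two maps always suffice, if one of them is allowed to run backwards. More precisely, every \emph{trim} plan, that is, every optimal plan whose support has the least cardinality, is the sum of a deterministic plan acting on a part of $\mu$ and a deterministic plan acting on a part of $\nu$. From this they derived a discrete analogue of the $L^\infty$ estimate of Bouchitt\'e, Jimenez, and Mahadevan \cite{BJM}. The decomposition has recently been applied to repulsive costs by De Pascale and Pinheiro \cite[Section 4.2]{DP}.

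In this paper, we prove the decomposition by expanding a determinant (Theorem \ref{th:main}). The matrix of the marginal constraints, restricted to the support of a trim plan, has independent columns, and hence a nonzero maximal minor. Any nonzero term of that minor assigns to each point of the support one of its two coordinates, with no repetitions. This assignment is the required pair of maps. The same matrix also gives the estimate on the infinity-Wasserstein distance (Theorem \ref{th:winf}).

Both ingredients are classical. The independence of the columns is the usual argument for basic solutions in linear programming \cite{Dantzig}; compare \cite[Proposition 3.8]{Peyre}. The link between terms of a determinant and systems of distinct representatives goes back to Frobenius and K\H{o}nig; see \cite{Konig,Edmonds}. Our contribution is the observation, which we have not seen elsewhere, that these two facts make up a complete proof of the theorem.

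\section{Basic Notions and Earlier Proofs}

In this section, we fix the notation and describe the arguments with which ours should be compared.

Let $X$ and $Y$ be finite nonempty sets. We regard them as disjoint, so the case $X=Y$ of \cite{AV} is covered by taking two copies of one set. Let $\mu$ and $\nu$ be nonnegative measures on $X$ and $Y$ with the same finite positive mass, and let $c:X\times Y\to\R$ be any function. Subscripts denote values at points, as in $\mu_x$ and $c_{x,y}$. The support $\spt(\pi)$ of a measure $\pi$ is the set of points with nonzero mass, and $f_\#$ is the push-forward by a map $f$.

\begin{definition}
A \emph{transportation plan} is a nonnegative measure on $X\times Y$ with marginals $\mu$ and $\nu$, and $\Pi(\mu,\nu)$ is the set of such plans. For a signed measure $\xi$ on $X\times Y$, we put $\T(\xi)=\sum_{x,y}c_{x,y}\xi_{x,y}$. A plan is \emph{optimal} if it attains
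\[
W_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\T(\pi).
\]
\end{definition}

The minimum exists because $\Pi(\mu,\nu)$ is nonempty and compact.

\begin{definition}
For $c\geq0$, the \emph{infinity-Wasserstein cost} is
\[
W^{(\infty)}_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\ \max_{e\in\spt(\pi)}c_e .
\]
\end{definition}

The proof of the decomposition in \cite{AV} is an induction on $n=\#X=\#Y$. It rests on a lemma saying that restrictions of trim plans are trim, and on the bound $\#\spt(\pi)\leq 2n-1$, which is quoted from linear programming. One or two atoms are removed, according to the case, and the decomposition is then rebuilt.

The shortest alternative we know is obtained by combining standard results on the bipartite graph whose edges are the points of $\spt(\pi)$. It has four steps.
\begin{enumerate}
\item[(i)] From a cycle, build an alternating signed measure and check that its marginals vanish.
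\item[(ii)] Perturb $\pi$ by this measure to contradict minimality, so that the graph has no cycles.
\item[(iii)] Split the graph into components, choose a root in each, and use the uniqueness of paths to define the parent of every other vertex.
\item[(iv)] Check that each edge joins exactly one of its endpoints to the parent of that endpoint.
\end{enumerate}
The two maps are then the restrictions of the parent map to $X$ and to $Y$. For (i) and (ii), see \cite[Section 3.4.1]{PC} and \cite[Section 2.2]{Vayer}. Steps (iii) and (iv) are the finite case of the numbered limb systems of Hestir and Williams \cite{HW}; see also \cite[Section 3]{AKM}.

Our proof keeps the perturbation in (ii), omits (i), and replaces (iii) and (iv) with the remark that a nonzero sum has a nonzero term. The only facts we take for granted are the equality of row rank and column rank, and the fact that an invertible matrix has nonzero determinant.

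\section{Structure of trim transportation plans}

\begin{definition}[\cite{AV}]
An optimal plan is \emph{trim} if no optimal plan has fewer points in its support.
\end{definition}

Trim plans exist, since optimal plans do. Given $S\subset X\times Y$, let $M^S$ be the matrix with rows indexed by $X\sqcup Y$ and columns indexed by $S$, whose column $(x,y)$ has a $1$ in rows $x$ and $y$ and zeros elsewhere. If $\xi\in\R^S$ is viewed as a signed measure vanishing outside $S$, the vector $M^S\xi$ lists the two marginals of $\xi$.

\begin{lemma}
\label{lm:indep}
If $S$ is the support of a trim plan $\pi$, the columns of $M^S$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $M^S\xi=0$ with $\xi\neq0$. Replacing $\xi$ with $-\xi$ if necessary, we have $\T(\xi)\leq0$. The entries of $\xi$ add up to zero, so one of them is negative, and we can set $t=\min\{\pi_e/|\xi_e| : \xi_e<0\}$. Then $\pi+t\xi$ belongs to $\Pi(\mu,\nu)$, costs no more than $\pi$, and is supported on a proper subset of $S$. Hence $\pi$ is not trim.
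\end{proof}

The next statement is \cite[Theorem 3]{AV}, without the assumptions that $\#X=\#Y$ and that $\mu$ and $\nu$ charge every point.

\begin{theorem}
\label{th:main}
For every trim plan $\pi\in\Pi(\mu,\nu)$, there are nonnegative measures $\mu^{(d)},\mu^{(c)}$ on $X$ and $\nu^{(d)},\nu^{(c)}$ on $Y$, and maps $h^{(1)}:X\to Y$ and $h^{(2)}:Y\to X$, such that
\begin{align}
\mu&=\mu^{(d)}+\mu^{(c)},\qquad \nu=\nu^{(d)}+\nu^{(c)},\label{eq:split}\\
\pi&=(Id,h^{(1)})_\#\mu^{(d)}+(h^{(2)},Id)_\#\nu^{(d)}.\label{eq:dec}
\end{align}
\end{theorem}

In the terminology of \cite{AV}, these data form a \emph{diffusive model} for $\pi$.

\begin{proof}
Let $S=\spt(\pi)$. By Lemma \ref{lm:indep}, some set $R\subset X\sqcup Y$ of $\#S$ rows of $M^S$ forms an invertible matrix. Its determinant is
\[
\sum_{\sigma:S\to R\text{ bijective}}\pm\prod_{e\in S}M^S_{\sigma(e),e}\neq0,
\]
so one of the products is nonzero. The corresponding $\sigma$ is injective and satisfies $\sigma(x,y)\in\{x,y\}$ for all $(x,y)\in S$. For each $(x,y)\in S$, set
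\begin{align*}
h^{(1)}(x)&=y, & \mu^{(d)}_x&=\pi_{x,y} &&\text{if }\sigma(x,y)=x,\\
h^{(2)}(y)&=x, & \nu^{(d)}_y&=\pi_{x,y} &&\text{if }\sigma(x,y)=y.
\end{align*}
By injectivity, nothing is defined twice. Outside $R$, let the masses be zero and the maps arbitrary. Each atom of $\pi$ then occurs exactly once on the right-hand side of \eqref{eq:dec}, and nothing else does, so \eqref{eq:dec} holds. Since $\pi_{x,y}\leq\min\{\mu_x,\nu_y\}$, the measures $\mu^{(c)}:=\mu-\mu^{(d)}$ and $\nu^{(c)}:=\nu-\nu^{(d)}$ are nonnegative, which gives \eqref{eq:split}.
\end{proof}

\begin{remark}
Finiteness is a standing assumption in \cite[Section 3]{AV}, and it cannot be dropped. Let $X=Y=\mathbb{N}$ and $c=0$, and let $\mu,\nu$ be probability measures with full support. Every plan is optimal and has countably infinite support, so $\mu\otimes\nu$ would be trim. This plan charges all nine points of $\{1,2,3\}^2$, whereas a plan of the form \eqref{eq:dec} charges at most six of them.
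\end{remark}

\begin{remark}
\label{rm:multi}
The proof does not depend on the number of marginals. Let $\pi$ be a trim plan on a finite product $X_1\times\dots\times X_N$, with marginals $\mu_1,\dots,\mu_N$. Index the rows of $M^S$ by $X_1\sqcup\dots\sqcup X_N$, and let column $e$ have a $1$ at each of the $N$ coordinates of $e$. Lemma \ref{lm:indep} holds with the same proof, and the determinant gives an injective map $\sigma$ that sends each $e\in S$ to one of its coordinates. If $\sigma(e)=x\in X_i$, put $H_i(x)=e$ and $\mu_i^{(d)}(\{x\})=\pi_e$. Give zero mass to every other $x\in X_i$, and let $H_i(x)$ be any point with $i$-th coordinate $x$. Then $\pi$ is a sum of $N$ deterministic plans:
\[
\pi=\sum_{i=1}^N(H_i)_\#\mu_i^{(d)},\qquad 0\leq\mu_i^{(d)}\leq\mu_i .
\]
\end{remark}

The two earlier arguments do not carry over in this way, as the following example shows.

\begin{example}
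Take three uniform probability measures on $\{0,1\}$. Let $c=0$ on
\[
E=\{(0,0,0),\,(1,1,0),\,(1,0,1),\,(0,1,1)\}
\]
and $c=1$ on the other vertices of the cube. The six faces of the cube meet $E$ in its six pairs of points. A plan of zero cost must therefore give mass $1/2$ to each pair, and so mass $1/4$ to each point. Thus the uniform measure on $E$ is the only optimal plan, and it is trim. Every value of every coordinate is shared by two atoms, so there is no leaf to remove and no tree to root. Remark \ref{rm:multi} still applies.
\end{example}

\section{The Bound on the Infinity Wasserstein distance}

We now recover the estimates of \cite[Section 4]{AV}. Given a diffusive model, let $\alpha$ be the smallest of the positive masses $\mu^{(d)}_x$ and $\nu^{(d)}_y$. We also set
\[
\gamma:=\min\big\{|\mu(A)-\nu(B)| \;:\; A\subset X,\ B\subset Y,\ \mu(A)\neq\nu(B)\big\},
\]
a positive number that depends only on $\mu$ and $\nu$. The next result contains \cite[Corollary 2]{AV}. The formula in it is classical, and is usually obtained by cutting an edge of a tree.

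\begin{corollary}
\label{cor:gap}
Let $\pi$ be trim. For each $e\in\spt(\pi)$, there are $A\subset X$ and $B\subset Y$ such that
\[
\pi_e=\mu(A)-\nu(B).
\]
In particular, $\pi_e\geq\gamma$, and the model built in the proof of Theorem \ref{th:main} satisfies $\alpha\geq\gamma$.
\end{corollary}

\begin{proof}
Write $e=(x_0,y_0)$ and $S=\spt(\pi)$. By Lemma \ref{lm:indep}, the rows of $M^S$ span $\R^S$. Hence there are $\varphi:X\to\R$ and $\psi:Y\to\R$ such that $\varphi(x)-\psi(y)$ equals $1$ at $e$ and $0$ on the rest of $S$. Let
\[
A=\{x:\varphi(x)\geq\varphi(x_0)\},\qquad B=\{y:\psi(y)\geq\varphi(x_0)\}.
\]
Then $\mathbf{1}_A(x)-\mathbf{1}_B(y)$ also equals $1$ at $e$ and $0$ on the rest of $S$. Integrating it against $\pi$ gives the formula, and $\pi_e\geq\gamma$ follows because $\pi_e>0$. Finally, in our model, each positive mass of $\mu^{(d)}$ or $\nu^{(d)}$ is the mass of an atom of $\pi$.
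\end{proof}

\begin{theorem}
\label{th:winf}
Let $c\geq0$ and $p\geq1$. Let $\pi$ be a trim plan for the cost $c^p$, and let $\alpha_p$ be the constant $\alpha$ of any diffusive model for $\pi$. Then
\begin{equation}
\label{eq:winf}
W^{(\infty)}_c(\mu,\nu)\leq\bigg(\frac{W_{c^p}(\mu,\nu)}{\max\{\alpha_p,\gamma\}}\bigg)^{1/p}.
\end{equation}
\end{theorem}

\begin{proof}
Let $e$ maximize $c$ on $\spt(\pi)$. Then
\[
W_{c^p}(\mu,\nu)\geq\pi_e\,c_e^p\geq\pi_e\,\big(W^{(\infty)}_c(\mu,\nu)\big)^p .
\]
By \eqref{eq:dec}, $\pi_e$ is a sum of one or two positive masses of $\mu^{(d)}$ and $\nu^{(d)}$, so $\pi_e\geq\alpha_p$. By Corollary \ref{cor:gap}, we also have $\pi_e\geq\gamma$.
\end{proof}

Inequality \eqref{eq:winf} contains both \cite[Theorem 5]{AV} and the version with a cost-independent constant stated after it. When $c$ is a distance and $\mu,\nu$ are probability measures, $W_{c^p}(\mu,\nu)^{1/p}$ is the usual $p$-Wasserstein distance.

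\begin{remark}
For every pair $(\mu,\nu)$, the number $\gamma$ is the largest constant for which $W_{c^p}\geq\gamma\,(W_c^{(\infty)})^p$ holds for all nonnegative costs. Indeed, passing to complements if necessary, choose $A$ and $B$ with $\mu(A)-\nu(B)=\gamma$, and let $c$ be the indicator function of $A\times(Y\setminus B)$. Every plan gives this set mass at least $\gamma$, so $W_c^{(\infty)}(\mu,\nu)=1$. A plan that supplies all of $B$ from $A$, and sends the remaining mass to $Y\setminus B$, gives it mass exactly $\gamma$. Hence $W_{c^p}(\mu,\nu)=\gamma$.
\end{remark}

\end{document}
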